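\documentclass[12pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\begin{center}
{\Large\bf Assessing transfer functions at the optimal rate:\\[1mm]
the index of increase under random inputs}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{quote}
{\bf Abstract.} A filter receives $n$ independent random inputs and returns the exact values of an unknown transfer function of H\"older smoothness $s>1$. We determine how accurately the index of increase of the function, or its total variation, can be recovered from these data. The minimax error is of the exact order $n^{-\rho}$ with
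\[
\rho=\min\big\{2(s-1),\ (12s-11)/8,\ s-1/2\big\},
\]
so that there are phase transitions at $s=5/4$ and $s=7/4$. For every $s$, this is polynomially better than the usual empirical index and than every deterministic choice of inputs. Independent inputs are as good as the best randomized experiment if and only if $s\ge 7/4$. The optimal estimator does not use the input distribution. We also find the exact rates under structural breaks and, for $s\le2$, under measurement errors of a given size.
\end{quote}

\section{Introduction}
\label{intro}

Consider a filter that turns inputs $X_1,\dots,X_n$ into outputs $Y_i=h(X_i)$, where the transfer function $h$ is unknown:
\[
\xrightarrow{\quad X_1,\dots,X_n\quad}\ \boxed{\ \text{Transfer function } h(x)\ }\ \xrightarrow{\quad Y_1,\dots,Y_n\quad}
\]
To quantify how far $h$ is from being monotonic on a transfer window, which we rescale to $[0,1]$, Davydov and Zitikis (2017) proposed the index of increase $\int(h')_+/\int|h'|$. With $V(h)$ denoting the total variation of $h$ on the window, the index is
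\begin{equation}\label{index}
\I(h)=\frac12+\frac{h(1)-h(0)}{2V(h)},
\end{equation}
and in this form it also makes sense when $h$ has jumps.

Gribkova and Zitikis (2018) studied independent and identically distributed (iid) inputs. They proved that the empirical index
\begin{equation}\label{empirical}
\I_n=\frac{\sum_{i=2}^n\big(h(X_{i:n})-h(X_{i-1:n})\big)_+}{\sum_{i=2}^n\big|h(X_{i:n})-h(X_{i-1:n})\big|},
\end{equation}
built from the order statistics $X_{i:n}$, is consistent, even in the presence of jumps, and that measurement errors can drive it to $1/2$. Their simulations show that convergence can be slow. For equidistant inputs, Chen et al.\ (2018, Proposition 2.1) obtained the rate $n^{-(s-1)}$ when $h$ has H\"older smoothness $s\in(1,2]$. These results leave open how accurately the index can be assessed at all, and whether anything is lost by not being able to choose the inputs.

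We answer both questions for every $s>1$. Random inputs turn out to be polynomially \emph{more} informative than any deterministic ones. The extra information sits in pairs and triples of inputs that happen to be unusually close, and the empirical index wastes it by giving them very little weight. Pairs cease to occur at distance $n^{-2}$ and triples at distance $n^{-3/2}$. These two thresholds, together with the ordinary Monte Carlo error, produce three regimes.

For functionals of $h$ itself, such as integrals and norms, it has been known since Bakhvalov (1959) that randomization can gain a factor $n^{-1/2}$. We refer to Heinrich (2018) for norms, and to Krieg et al.\ (2022) and Blanchet et al.\ (2023) for iid inputs. The upper bounds there combine an approximation of $h$ with a Monte Carlo correction. The correction is not available to us, because the integrand $|h'|$ is never observed. Close pairs are known to improve rates in variance estimation under random design (e.g., Shen et al., 2020), and Aronow and Lopatto (2026) combine them with local interpolation in small blocks, as we also do. Estimation of $L_1$ norms in Gaussian white noise (Lepski et al., 1999; Han et al., 2020) is governed by polynomial approximation and leads to rates of a different kind. To our knowledge, the rate established here has not appeared before.

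Section~\ref{main} states four theorems. Section~\ref{estimator} constructs the estimator and compares the rates numerically. The proofs are in Section~\ref{proofs}, and Section~\ref{conclude} concludes.

\section{Main results}
\label{main}

Fix $s>1$, $L>0$, $M\ge1$ and $v>0$, and let $d=\lceil s\rceil-1$. We work under the following conditions:
\begin{enumerate}[(C1)]
\item The inputs are iid with a probability density function (pdf) $f$ on $[0,1]$ such that $1/M\le f\le M$ and $\sum_i(\osc_{\mathcal J_i}f)^2\le M$ for every finite family of disjoint open intervals $\mathcal J_i$. Here $\osc$ is the supremum minus the infimum.
\item The function $h$ is $d$ times differentiable, $|h'|\le L$, and $|h^{(d)}(x)-h^{(d)}(y)|\le L|x-y|^{s-d}$ for all $x,y$.
\item $V(h)\ge v$.
\end{enumerate}
For a suitable $M$, condition (C1) holds for every pdf that is bounded away from zero and is either $1/2$-H\"older continuous or of bounded variation. Condition (C3) keeps the denominator in \eqref{index} away from zero. To leave room in the class, we assume $v\le v_0:=L/(2^{d+2}(d+1)!)$.

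Let $\mathcal H$ be the class of functions satisfying (C2) and (C3). The \emph{risk} of an estimator $\widetilde\I$ is $\sup_{h\in\mathcal H}\E|\widetilde\I-\I(h)|$, and the \emph{minimax risk} is its infimum over all estimators. Throughout, $n$ is sufficiently large, and $c$ and $C$ are positive constants that depend only on the fixed parameters. We write $a\asymp b$ when $cb\le a\le Cb$. Put
\begin{equation}\label{rho}
\rho(s)=\begin{cases}
2(s-1)&\text{when } 1<s\le5/4,\\
(12s-11)/8&\text{when } 5/4\le s\le7/4,\\
s-1/2&\text{when } s\ge7/4.
\end{cases}
\end{equation}

\begin{theorem}\label{Thm-1}
There is an estimator $\widehat\I_n$, not depending on $f$, such that, for every $f$ satisfying (C1),
\[
cn^{-\rho(s)}\le\inf_{\widetilde\I}\sup_{h\in\mathcal H}\E\big|\widetilde\I-\I(h)\big|
\le\sup_{h\in\mathcal H}\E\big|\widehat\I_n-\I(h)\big|\le Cn^{-\rho(s)},
\]
where the infimum includes estimators that know $f$. The minimax rate for estimating $V(h)$ is the same.
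\end{theorem}

In particular, the accuracy $n^{-1/2}$ is attainable if and only if $s\ge5/4$. The next theorem supplies the benchmarks. By an \emph{experiment} we mean a rule that chooses the $n$ inputs one at a time, possibly using the earlier outputs.

\begin{theorem}\label{Thm-2}
\begin{enumerate}[(a)]
\item Under (C1), the risk of the empirical index \eqref{empirical} is at least $cn^{-(s-1)}$.
\item The minimax risk over all deterministic experiments is of the order $n^{-(s-1)}$.
\item The minimax risk over all randomized experiments is of the order $n^{-(s-1/2)}$.
\end{enumerate}
\end{theorem}

Parts (b) and (c) follow from classical arguments. Their role is to show that iid inputs beat every deterministic experiment for all $s>1$, and that control over the inputs improves the rate exactly when $s<7/4$.

We next admit structural breaks. Fix $\eta\in(0,1/4]$. Let $\mathcal H^*$ be the class of all $h$ that satisfy (C3) and for which there are $m\ge0$ and points $0=\tau_0<\dots<\tau_{m+1}=1$, at least $\eta$ apart, such that (C2) holds on each of the pieces $[0,\tau_1],(\tau_1,\tau_2],\dots,(\tau_m,1]$. The number, the locations and the sizes of the jumps are unknown.

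\begin{theorem}\label{Thm-3}
Under (C1), the minimax risk over $\mathcal H^*$ is of the order $n^{-\min\{\rho(s),1\}}$. Thus breaks leave the rate unchanged if and only if $s\le19/12$.
\end{theorem}

Finally, let the outputs be $Y_i=h(X_i)+\varepsilon_i$. We assume only that
\begin{equation}\label{errors}
\E\big(|\varepsilon_i|\mid X_1,\dots,X_n\big)\le\sigma\quad\text{for all } i,
\end{equation}
with a known $\sigma\in[0,1]$. This covers independent noise as well as rounding and other systematic errors.

\begin{theorem}\label{Thm-4}
Let $1<s\le2$ and let (C1) hold. The minimax risk over $\mathcal H$ and over all errors satisfying \eqref{errors} is of the order $n^{-\rho(s)}+\sigma^{1-1/s}$, uniformly in $\sigma$.
\end{theorem}

The first three estimates in \eqref{rho} have different origins. The exponent $2(s-1)$ is the resolution $(n^{-2})^{s-1}$ of the closest pair, and $s-1/2$ is the Monte Carlo exponent. Here is the intuition behind the middle one. At distance $\delta=n^{-3/2}$ there are about $\sqrt n$ pairs but hardly any triples, so we see $\sqrt n$ isolated slopes. Add a ripple of wavelength $\delta$, with slopes of size $\delta^{s-1}$, to a rough background with slopes of size $a$. The variance of the observed slopes changes by the fraction $\delta^{2(s-1)}/a^2$, which cannot be detected when it is below $n^{-1/4}$. The total variation, however, grows by about $\delta^{2(s-1)}/a$. At the detection limit this equals $\delta^{s-1}n^{-1/8}=n^{-(12s-11)/8}$.

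\section{The estimator and a numerical illustration}
\label{estimator}

We cut the ordered sample into blocks of fixed cardinality and estimate the variation in each of them. A single block estimate is rather noisy but has a very small bias, and the noise averages out across blocks. We use the notation
\[
\alpha=\min\{s-1,1\},\qquad \kappa=\rho(s)-(s-1)=\min\Big\{\alpha,\frac{4\alpha+1}{8},\frac12\Big\},
\]
\[
A=n^{1/2-\kappa},\qquad \lambda_j=2^{-j},\qquad a_j=A\lambda_j^{1/2}.
\]
The depth $J$ is an integer with $1\le2^J\le n$. Except in Theorem~\ref{Thm-4}, we take $J=\lfloor\log_2n\rfloor$.

\subsection{One block}
\label{block}

Let $g$ be a function on $[0,1]$, and let $q$ be the polynomial of degree at most $d$ that interpolates $g$ at $0$, $1$ and $d-1$ other points. Suppose that $g$ is also observed at three more points $U_1,U_2,U_3$, and let $\mathcal U=\{0,U_1,U_2,U_3,1\}$. Write $P=q'$ and $r=g'-q'$. For $x<y$ in $\mathcal U$, the average $\bar r(x,y)$ of $r$ over $[x,y]$ is observed, since it is a difference quotient of $g-q$.

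\subsubsection{Smoothing the absolute value}

Fix an even $C^2$ function $\phi$ such that $0\le\phi(z)\le|z|$, with $\phi(z)=0$ for $|z|\le5$ and $\phi(z)=|z|$ for $|z|\ge6$. Let $\phi_j(z)=a_j\phi(z/a_j)$ for $0\le j\le J$, and $\phi_{J+1}(z)=|z|$. Define
\[
\Phi_j(x,y)=\int_x^y\phi_j\big(P(t)+\bar r(x,y)\big)\dd t
\]
and, for $x<z<y$,
\[
F_j(x,y)=\Phi_{j+1}(x,y)-\Phi_j(x,y),\qquad
G_j(x,z,y)=\Phi_j(x,z)+\Phi_j(z,y)-\Phi_j(x,y).
\]
When $s\le2$, the polynomial $P$ is constant and we simply have
\begin{equation}\label{simple}
\Phi_j(x,y)=(y-x)\,\phi_j\Big(\frac{g(y)-g(x)}{y-x}\Big).
\end{equation}

\subsubsection{Weights}

The weights are defined through auxiliary random sets, which need not be simulated. Let $S_{-1}=\{0,1\}$. To obtain $S_j$ from $S_{j-1}$, go from left to right and add an independent uniform point to every dyadic cell of length $\lambda_j$ whose interior is still empty. Thus $S_j$ consists of $0$, $1$ and independent uniform points, one in each such cell.

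A \emph{gap} is a pair of consecutive points. Each added point $z$ cuts a current gap $(x,y)$, and we call $(x,z,y)$ a \emph{split} of stage $j$. Let $\mu_j$ and $\nu_j$ be the intensity measures (expected counts) of the gaps of $S_j$ and of the splits of stage $j$. Let $\pi_2$ and $\pi_3$ be the intensity measures of increasing pairs and triples from $\mathcal U$ when the $U_i$'s are iid uniform.

Consider tuples with $i$ coordinates in $(0,1)$, the others being fixed at $0$ or $1$. On this set, $\pi_2$ and $\pi_3$ have Lebesgue density $3!/(3-i)!\ge1$, whereas the intensity of increasing tuples from $S_j$ has density at most $2^{ji}$. Hence
\begin{equation}\label{weights}
m_j:=\frac{\mathrm d\mu_j}{\mathrm d\pi_2}\le4^j,\qquad w_j:=\frac{\mathrm d\nu_j}{\mathrm d\pi_3}\le8^j .
\end{equation}
These are universal step functions. For example, for $0<x<y<1$, the weight $m_j(x,y)$ equals $4^j/6$ when $x$ and $y$ lie in adjacent cells of length $\lambda_j$, and $0$ otherwise.

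The estimator of $V(g)$ is $T=\Phi_0(0,1)+\widehat F+\widehat G$, where
\begin{equation}\label{T}
\widehat F=\sum_{x<y}\ \sum_{j\le J}m_j(x,y)F_j(x,y),\qquad
\widehat G=\sum_{x<z<y}\ \sum_{j\le J,\ 4^j\le n}w_j(x,z,y)G_j(x,z,y).
\end{equation}
The outer sums run over the ten pairs and the ten triples from $\mathcal U$. The use of a telescoping sum over scales is borrowed from multilevel Monte Carlo (Heinrich, 1998; Giles, 2008). What is specific here is that the smoothing width $a_j$ decreases together with the distance between the inputs.

\subsection{The whole window}

Let $B=\lfloor(n-1)/(d+3)\rfloor$ and $x_b=X_{1+b(d+3):n}$ for $0\le b\le B$. The block $[x_{b-1},x_b]$, of length $\ell_b$, has $d+2$ inputs in its interior. Apply the above construction to
\[
g_b(t)=\frac{h(x_{b-1}+t\ell_b)}{L\ell_b^s},
\]
with three of the rescaled interior inputs as $U_1,U_2,U_3$ and the others as interpolation nodes. Let $\widehat V_b$ be $L\ell_b^s$ times the average of $T$ over all choices of the three inputs.

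Let $q_-$ and $q_+$ be polynomials of degree at most $d$ that interpolate $h$ in the first and the last block, respectively, at the two endpoints and the first $d-1$ interior inputs. Set
\[
\widehat V=\int_0^{x_0}|q_-'|\dd x+\sum_{b=1}^B\widehat V_b+\int_{x_B}^1|q_+'|\dd x,\qquad \widehat N=q_+(1)-q_-(0).
\]
The estimator $\widehat\I_n$ is the point of $[0,1]$ nearest to $1/2+\widehat N/(2\max\{\widehat V,v\})$.

\subsection{Numerical comparison}

Table~\ref{table} evaluates the exponents in the theorems. When $s=3/2$, for instance, an accuracy $\epsilon$ requires the order of $\epsilon^{-2}$ deterministic inputs but only $\epsilon^{-8/7}$ iid ones. When $s=2$, these numbers are $\epsilon^{-1}$ and $\epsilon^{-2/3}$.

\begin{table}[h!]
\centering
\begin{tabular}{l|cccccc}
\hline
Smoothness $s$ & $9/8$ & $5/4$ & $3/2$ & $7/4$ & $2$ & $3$\\
\hline
Best deterministic experiment & $1/8$ & $1/4$ & $1/2$ & $3/4$ & $1$ & $2$\\
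Iid inputs & $1/4$ & $1/2$ & $7/8$ & $5/4$ & $3/2$ & $5/2$\\
Iid inputs, with breaks & $1/4$ & $1/2$ & $7/8$ & $1$ & $1$ & $1$\\
Best randomized experiment & $5/8$ & $3/4$ & $1$ & $5/4$ & $3/2$ & $5/2$\\
\hline
\end{tabular}
\caption{Exponents of the minimax rates.}
\label{table}
\end{table}

\section{Proofs}
\label{proofs}

\subsection{Proof of Theorem~\ref{Thm-1}: the upper bound}
\label{upper}

Suppose that
\begin{equation}\label{unit}
|g^{(d)}(x)-g^{(d)}(y)|\le|x-y|^{s-d}\quad\text{on }[0,1],
\end{equation}
which is true of every $g_b$. Let $q$, of degree at most $d$, interpolate $g$ at any $d+1$ distinct points. By Rolle's theorem, $(g-q)^{(i)}$ has a zero for each $0\le i\le d$. Since $q^{(d)}$ is constant, descending induction on $i$ gives
\begin{equation}\label{rolle}
|(g-q)^{(i)}|\le1\quad(0\le i\le d),\qquad |r(x)-r(y)|\le|x-y|^\alpha,
\end{equation}
wherever the nodes lie.

\begin{proposition}\label{prop}
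If \eqref{unit} holds, the interpolation nodes are fixed, and $U_1,U_2,U_3$ are iid uniform, then
\[
|\E T-V(g)|\le C\big(n^{-\kappa}+\lambda_J^\alpha\big)\quad\text{and}\quad\E\big(T-V(g)\big)^2\le CA^2 .
\]
\end{proposition}

\begin{proof}
Write $u=g'=P+r$ and $\ell=y-x$. Gaps of $S_j$ have length at most $2\lambda_j$, and so splits of stage $j$ have $\ell\le4\lambda_j$. The gaps of $S_j$ tile $[0,1]$. Each gap of $S_{j-1}$ receives at most two new points at stage $j$, so the intervals $[x,y]$ split at that stage cover almost every point at most twice. We use these facts whenever we integrate with respect to $\mu_j$ or $\nu_j$.

We also record three inequalities:
\begin{align}
\lambda^\alpha&\le A\lambda^{1/2}&&\text{for } n^{-1}\le\lambda\le1,\label{in1}\\
\lambda^{4\alpha-3}&\le A^4&&\text{for } n^{-1/2}\le\lambda\le1,\label{in2}\\
\lambda^{2\alpha-1/2}&\le An^{-\kappa}&&\text{for } n^{-1}\le\lambda\le n^{-1/2}.\label{in3}
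\end{align}
It suffices to check them at the endpoints. At $\lambda=1$ they reduce to $\kappa\le1/2$, at $\lambda=n^{-1/2}$ to $\kappa\le(4\alpha+1)/8$, and at $\lambda=n^{-1}$ to $\kappa\le\alpha$.

\medskip\noindent{\it Step 1: bias and variance.}
The sum of $\Phi_{j+1}$ over the gaps of $S_j$, minus the sum of $\Phi_j$ over the gaps of $S_{j-1}$, equals the sum of $F_j$ over the gaps of $S_j$ plus the sum of $G_j$ over the splits of stage $j$. Summing over $j$ and taking expectations, we obtain
\[
\int\Phi_{J+1}\dd\mu_J=\Phi_0(0,1)+\sum_{j\le J}\Big(\int F_j\dd\mu_j+\int G_j\dd\nu_j\Big).
\]
By \eqref{rolle}, the left-hand side is within $(2\lambda_J)^\alpha$ of $V(g)$. In view of \eqref{weights} and \eqref{T},
\begin{equation}\label{bias}
|\E T-V(g)|\le2\lambda_J^\alpha+\sum_{j\le J,\ 4^j>n}\int|G_j|\dd\nu_j .
\end{equation}
The weights $m_j$ and $w_j$ vanish unless $2^j\ell\le4$, and the sum of $2^j\ell$ over such $j$ is at most $8$. The Cauchy--Schwarz inequality therefore gives
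\[
\Big(\sum_jm_jF_j\Big)^2\le8\sum_j\frac{m_j^2F_j^2}{2^j\ell},
\]
and likewise for triples. Since each outer sum in \eqref{T} has ten terms, \eqref{weights} yields
\begin{equation}\label{var}
\E\widehat F^2\le80\sum_{j\le J}2^j\int\frac{F_j^2}{\ell}\dd\mu_j,\qquad
\E\widehat G^2\le80\sum_{j\le J,\ 4^j\le n}4^j\int\frac{G_j^2}{\ell}\dd\nu_j .
\end{equation}
It remains to bound the sum in \eqref{bias} by $Cn^{-\kappa}$, and the sums in \eqref{var} by $CA^2$.

\medskip\noindent{\it Step 2: pairs.}
Let $E_j=\{t:a_j\le|u(t)|\le10a_j\}$. Since $a_j/a_{j+1}=\sqrt2$, no point belongs to more than seven of these sets. Their Lebesgue measures thus satisfy
\begin{equation}\label{overlap}
\sum_j|E_j|\le7.
\end{equation}
We have $|\phi_{j+1}-\phi_j|\le6a_j$. When $j<J$, this difference vanishes at $z$ unless $5a_{j+1}<|z|<6a_j$. On a gap of $S_j$, bounds \eqref{rolle} and \eqref{in1} give $|P(t)+\bar r(x,y)-u(t)|\le2a_j$. Consequently,
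\[
|F_j(x,y)|\le6a_j\big|E_j\cap[x,y]\big|\quad(j<J),\qquad|F_J(x,y)|\le6a_J\ell .
\]
As $2^ja_j^2=A^2$, the first sum in \eqref{var} is at most $36A^2(1+\sum_j|E_j|)\le CA^2$.

\medskip\noindent{\it Step 3: triples when $s\le2$.}
By \eqref{simple}, $G_j$ is $\ell$ times the difference between a weighted average of $\phi_j$ at two slopes and the value of $\phi_j$ at the weighted average of these slopes. Both slopes lie in the interval $u([x,y])$, whose length is at most $4\lambda_j^\alpha\le4a_j$. Taylor's formula and $|\phi_j''|\le C/a_j$ give $|G_j|\le C\ell\lambda_j^{2\alpha}/a_j$.

Moreover, $G_j=0$ unless $u([x,y])$ meets $\{5a_j\le|z|\le6a_j\}$, in which case $[x,y]\subset E_j$. Hence $|G_j|\le C\lambda_j^{2\alpha}a_j^{-1}|E_j\cap[x,y]|$, and so
\[
\int|G_j|\dd\nu_j\le\frac{C\lambda_j^{2\alpha-1/2}}{A}|E_j|,\qquad
4^j\int\frac{G_j^2}{\ell}\dd\nu_j\le\frac{C\lambda_j^{4\alpha-3}}{A^2}|E_j| .
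\]
The required bounds follow from \eqref{in3}, \eqref{in2} and \eqref{overlap}.

\medskip\noindent{\it Step 4: triples when $s>2$.}
Now $\alpha=1$, $\kappa=1/2$ and $a_j=\lambda_j^{1/2}\le1$. Write $\bar r=\bar r(x,y)$. Let $e(t)$ equal $\bar r(x,z)-\bar r$ on $[x,z]$ and $\bar r(z,y)-\bar r$ on $(z,y]$. Then $|e|\le\ell$ and $\int_x^ye(t)\dd t=0$, whence
\[
G_j=\int_0^1\!\!\int_x^y\Big[\phi_j'\big(P(t)+\bar r+\theta e(t)\big)-\phi_j'\big(P(x)+\bar r\big)\Big]e(t)\dd t\dd\theta .
\]
We have $|\bar r+\theta e(t)|\le1$, and $\phi_j'$ is constant on each of $(-\infty,-6]$ and $[6,\infty)$. We may therefore replace $P$ by its truncation $P^*$ at the levels $\pm7$. Since $\phi_j'$ is bounded and has Lipschitz constant $C/a_j$,
\[
|G_j|\le C\ell^2\min\Big\{1,\frac{\osc_{[x,y]}P^*+\ell}{a_j}\Big\}.
\]
The polynomial $P$ has at most $d$ monotone pieces, so $V(P^*)\le14d$ and $\int(\osc_{[x,y]}P^*+\ell)\dd\nu_j\le C$. It follows that
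\[
\int|G_j|\dd\nu_j\le C\lambda_j^{3/2},\qquad4^j\int\frac{G_j^2}{\ell}\dd\nu_j\le C\lambda_j^{1/2}.
\]
Thus the sum in \eqref{bias} is at most $Cn^{-3/4}$, and the second sum in \eqref{var} is at most $C$.
\end{proof}

We now assemble the blocks. Condition on $\mathbf x=(x_0,\dots,x_B)$. The sets of inputs inside different blocks are then independent, and each is distributed as an iid sample from $f$ restricted to its block (e.g., David and Nagaraja, 2003, Chapter 2).

Let $\omega_b$ be the oscillation of $f$ in the interior of block $b$. After rescaling, the restricted pdf is at most $M^2$ and differs from $1$ by at most $M\omega_b$. The joint pdf of three rescaled inputs is thus at most $M^6$ and differs from $1$ by at most $3M^5\omega_b$. With $V_b=L\ell_b^sV(g_b)$ denoting the variation of $h$ on the block, Proposition~\ref{prop} gives
\begin{equation}\label{cond}
\big|\E(\widehat V_b-V_b\mid\mathbf x)\big|\le C\ell_b^s\big(n^{-\kappa}+\lambda_J^\alpha+A\omega_b\big),\qquad
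\E\big((\widehat V_b-V_b)^2\mid\mathbf x\big)\le C\ell_b^{2s}A^2 .
\end{equation}
By conditional independence, the Cauchy--Schwarz inequality and $\sum_b\omega_b^2\le M$,
\begin{equation}\label{sum}
\E\Big(\Big|\sum_b(\widehat V_b-V_b)\Big|\;\Big|\;\mathbf x\Big)
\le C\big(n^{-\kappa}+\lambda_J^\alpha\big)\sum_b\ell_b^s+CA\Big(\sum_b\ell_b^{2s}\Big)^{1/2}.
\end{equation}

Each of $\ell_b$, $x_1$ and $1-x_{B-1}$ is at most $M$ times a sum of boundedly many uniform spacings. Its $p$-th moment is therefore $O(n^{-p})$ for every fixed $p>0$. By \eqref{rolle}, rescaled to $[0,x_1]$ and $[x_{B-1},1]$, the errors of $\widehat N$ and of the two end terms of $\widehat V$ are at most $C(x_1^s+(1-x_{B-1})^s)$. Since $An^{1/2-s}=n^{1-s-\kappa}=n^{-\rho(s)}$, we arrive at
\begin{equation}\label{final}
\E|\widehat V-V(h)|+\E\big|\widehat N-(h(1)-h(0))\big|\le C\big(n^{-\rho(s)}+n^{1-s}\lambda_J^\alpha\big).
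\end{equation}
For $J=\lfloor\log_2n\rfloor$ we have $\lambda_J^\alpha\le2n^{-\kappa}$. Finally, $|h(1)-h(0)|\le V(h)$ and (C3) imply
\begin{equation}\label{ratio}
|\widehat\I_n-\I(h)|\le\frac{|\widehat V-V(h)|+|\widehat N-(h(1)-h(0))|}{2v}.
\end{equation}
This proves the upper bound. \hfill$\square$

\subsection{Proof of Theorem~\ref{Thm-1}: the lower bound}
\label{lower}

Let $h_0(x)=L(x-1/2)_+^{d+1}/(2(d+1)!)$. This function satisfies (C2) with $L/2$ in place of $L$, and $V(h_0)=h_0(1)=v_0$. Call $w$ a \emph{perturbation} if it vanishes outside $(0,1/2)$ and satisfies (C2) with $L/2$. Then $h_0+w\in\mathcal H$, and
\begin{equation}\label{Ipert}
V(h_0+w)=v_0+V(w),\qquad\I(h_0+w)=\frac12+\frac{v_0}{2(v_0+V(w))}.
\end{equation}
As $V(w)\le L$, differences between indices are comparable to differences between the values of $V(w)$.

We use the method of two fuzzy hypotheses (Tsybakov, 2009, Section 2.7.4) in the following form. The total variation distance between the laws of two random elements is denoted by $d_{\rm TV}$.

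\begin{lemma}\label{fuzzy}
Let $w^{(0)}$ and $w^{(1)}$ be random perturbations, independent of the inputs, and let $\Delta=|\E V(w^{(1)})-\E V(w^{(0)})|$. Suppose that both $V(w^{(i)})$ have variance at most $\Delta^2/128$, and that the data generated by $h_0+w^{(0)}$ and $h_0+w^{(1)}$ are at $d_{\rm TV}$-distance at most $1/4$. Then the minimax risks for $\I(h)$ and $V(h)$ are at least $c\Delta$.
\end{lemma}

\begin{proof}
Each $V(w^{(i)})$ is within $\Delta/4$ of its mean with probability at least $7/8$. By \eqref{Ipert} and Markov's inequality, an estimator with risk below $c\Delta$, for a small $c$, would give a test whose two error probabilities add up to at most $1/2$. But this sum is at least $1-1/4$.
\end{proof}

Fix a smooth function $\beta\ge0$, not identically zero, with support in $(0,1)$. Given $\delta$, the \emph{cells} are the intervals $[k\delta,(k+1)\delta)$ contained in $[0,1/2]$, and sums over $k$ in Parts 1 and 2 run over them. The constant $c_0>0$ is always chosen so small that the functions below are perturbations.

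\paragraph{\it Part 1: $s\ge7/4$.}
Let $\delta=1/(4n)$ and $w=c_0\delta^s\sum_k\xi_k\beta(\cdot/\delta-k)$, where the $\xi_k$'s are iid Bernoulli$(1/2)$. Reveal the coefficient of every cell that receives an input. At least $n$ of the $2n$ coefficients remain unrevealed, and they are conditionally iid.

Given this information, $V(w)$ is a known number plus $c_0V(\beta)\delta^s$ times a binomial variable with at least $n$ trials. Such a variable falls into any given interval of length $c\sqrt n$ with probability at most $1/2$. Hence the risk is at least $c\sqrt n\,\delta^s\asymp n^{1/2-s}$. This argument, due to Bakhvalov (1959), applies to every $s>1$ and every randomized experiment.

\paragraph{\it Part 2: $s\le5/4$.}
Let $\delta=1/(4Mn^2)$, let the $\Theta_k$'s be iid uniform on $[0,2\pi]$, and put
\[
w^{(i)}(x)=c_0\delta^s\sum_k\beta(x/\delta-k)\cos\big(i\,(x/\delta-k)+\Theta_k\big),\qquad i=0,1.
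\]
With probability at least $3/4$, no two inputs share a cell. Given such inputs, the outputs are independent, and their laws do not depend on $i$.

The expected variation in a cell is $c_0\delta^s(2/\pi)\int(\beta'^2+i^2\beta^2)^{1/2}$, which is strictly larger for $i=1$ than for $i=0$. Thus $\Delta\asymp\delta^{s-1}$, while the variances are $O(\delta^{2s-1})$. Lemma~\ref{fuzzy} gives the bound $cn^{-2(s-1)}$.

\paragraph{\it Part 3: $5/4<s<7/4$.}
Here $\alpha=s-1\in(1/4,3/4)$. There is no noise behind which a ripple could hide, so we hide it in a random background that is rough on many scales. We need a version for bounded variables of a familiar fact about mixtures with random signs (cf.\ Ingster and Suslina, 2003). Below, $\|\cdot\|$ is the Euclidean norm and $H$ is the Hellinger distance, that is, the $L_2$ distance between the square roots of two pdf's.

\begin{lemma}\label{hell}
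Let $\xi\in\mathbf R^m$, $m\le15$, have iid coordinates with pdf proportional to $(1-t^2)_+^4$, and let $\zeta$ be an independent uniform sign. Then $H^2(\xi,\xi+\zeta\gamma)\le C\|\gamma\|^4$ for every $\gamma\in\mathbf R^m$.
\end{lemma}

\begin{proof}
The pdf of $\xi$ is $\varphi^4$, where $\varphi\ge0$ is Lipschitz and $\varphi^2$ has a Lipschitz gradient. With $a=\varphi(x+\gamma)$ and $b=\varphi(x-\gamma)$, we have
\[
0\le\sqrt{\frac{a^4+b^4}{2}}-\frac{a^2+b^2}{2}\le\frac{(a-b)^2}{2}\le C\|\gamma\|^2,\qquad
\Big|\frac{a^2+b^2}{2}-\varphi^2(x)\Big|\le C\|\gamma\|^2 .
\]
All these functions vanish outside three cubes of side $2$. It remains to square and integrate.
\end{proof}

\medskip\noindent{\it Step 1: the two hypotheses.}
Let $\delta=\theta n^{-3/2}$, where $\theta\in(0,1)$ will be fixed in Step 4. Until then, constants do not depend on $\theta$. Let $K$ be the least integer such that $\Gamma:=2^K\ge n^{1/(8\alpha)}$. Put $\delta_j=2^j\delta$ and $\Lambda=\delta_K$, and note that $\Lambda\le2/n$.

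Let $\psi$ be the centered quadratic B-spline. It takes values in $[0,1]$, vanishes outside $(-3/2,3/2)$, has a Lipschitz derivative, and satisfies $\sum_i\Pi(i)\psi(x-i)=\Pi(x)$ for every affine function $\Pi$ (de Boor, 2001). Define $\psi_{ji}(x)=\delta_j^s\psi(x/\delta_j-i)$ and
\[
W_\xi=\sum_{j=0}^K\ \sum_{i:\ i\delta_j\in[0.1,\,0.4]}\xi_{ji}\psi_{ji},\qquad
Z=\sum_{k:\ k\delta\in[0.2,\,0.3]}\zeta_k\psi_{0k}.
\]
Here the $\xi_{ji}$'s have the pdf of Lemma~\ref{hell}, the $\zeta_k$'s are uniform signs, and all of them are independent. Set $w^{(0)}=c_0W_\xi$ and $w^{(1)}=c_0(W_\xi+Z)$.

At most three splines of each level are non-zero at any point. Therefore $|W_\xi'|+|Z'|\le C_1\Lambda^\alpha$ for a constant $C_1$. Moreover, the increments of $W_\xi'$ and $Z'$ between $x$ and $y$ are at most
\[
C\sum_j\delta_j^\alpha\min\{1,|x-y|/\delta_j\}\le C|x-y|^\alpha,
\]
because $0<\alpha<1$. So $w^{(0)}$ and $w^{(1)}$ are perturbations for a $c_0$ that does not depend on $n$.

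\medskip\noindent{\it Step 2: absorbing the ripple into the background.}
Let $\mathcal G$ be the event that no three inputs lie in an interval of length $18\delta$. Then $\Pp(\mathcal G^c)\le Cn^3\delta^2=C\theta^2$. On $\mathcal G$, we construct for each $k$ a coefficient vector $\gamma_k$ such that
\begin{equation}\label{absorb}
W_{\gamma_k}(X_l)=\psi_{0k}(X_l)\quad\text{for all } l=1,\dots,n.
\end{equation}

Let $z_1,z_2,z_3$ be the three inputs nearest to $k\delta$, at distances $D_1\le D_2\le D_3$. If $D_1\ge3\delta/2$, take $\gamma_k=0$. Otherwise, let $j\le K$ be the largest index with $9\delta_j\le D_3$, which exists on $\mathcal G$. The vector $\gamma_k$ uses level $j$ only, and there are two cases.
\begin{itemize}
\item Suppose $D_2\le5\delta_j$. Let $\Pi$ be the affine function that agrees with $\psi_{0k}$ at $z_1$ and $z_2$. Give $\psi_{ji}$ the coefficient $\delta_j^{-s}\Pi(i\delta_j)$ whenever $|i\delta_j-k\delta|\le7\delta_j$. Then $W_{\gamma_k}=\Pi$ within distance $5\delta_j$ of $k\delta$, and $W_{\gamma_k}=0$ at distance $9\delta_j$ or more. This proves \eqref{absorb}.

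The slope of $\Pi$ is at most $C\delta^s/\max\{\delta,D_2\}$ in absolute value. Indeed, $|\psi_{0k}'|\le C\delta^{s-1}$, and $|z_2-z_1|\ge D_2/2$ when $D_2\ge3\delta$. Hence
\[
\|\gamma_k\|\le C(\delta/\delta_j)^\alpha\,\frac{\delta}{\max\{\delta,D_2\}}.
\]
\item Suppose $D_2>5\delta_j$. Give $\psi_{ji}$ the coefficient $\delta_j^{-s}\psi_{0k}(z_1)$ whenever $|i\delta_j-k\delta|\le3\delta_j$. Then $W_{\gamma_k}$ agrees with $\psi_{0k}$ at $z_1$, and both functions vanish at all other inputs. Here $\|\gamma_k\|\le C(\delta/\delta_j)^{1+\alpha}$.
\end{itemize}
Put $Q_i=\max\{1,\min\{D_i,\Lambda\}/\delta\}$. The choice of $j$ gives $\delta_j/\delta\ge Q_3/18\ge Q_2/18$. In all cases, therefore,
\begin{equation}\label{gamma}
\|\gamma_k\|\le C\,\mathbf 1\{D_1<3\delta/2\}\,Q_2^{-1}Q_3^{-\alpha}.
\end{equation}

\medskip\noindent{\it Step 3: the distance given the inputs.}
Each $\gamma_k$ uses at most $15$ coordinates. We claim that each coordinate $(j,i)$ is used by at most $12$ vectors. Consider those $k$ that use it and for which $k\delta$ lies on a given side of $i\delta_j$, and fix one of them, $k_0$. For each such $k$, the input nearest to $k\delta$ is within $7\delta_j+3\delta/2<9\delta_j$ of $k_0\delta$. It must then be one of the two inputs nearest to $k_0\delta$. An input is at distance less than $3\delta/2$ from at most three points $k\delta$. So there are at most six such $k$ on each side, as claimed.

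By greedy colouring, the indices $k$ can be divided into $166$ classes, within each of which the vectors $\gamma_k$ have disjoint supports. The squared Hellinger distance is subadditive over products and dominates $d_{\rm TV}^2$. For each class $\mathcal C$, Lemma~\ref{hell} therefore gives
\[
d_{\rm TV}\Big(\xi,\ \xi+\sum_{k\in\mathcal C}\zeta_k\gamma_k\Big)\le C\Big(\sum_{k\in\mathcal C}\|\gamma_k\|^4\Big)^{1/2}.
\]
Adding the same independent vector to two random vectors cannot increase their distance. We may thus add the classes one at a time and use the triangle inequality, which yields
\begin{equation}\label{tv}
d_{\rm TV}\Big(\xi,\ \xi+\sum_k\zeta_k\gamma_k\Big)\le C\Big(\sum_k\|\gamma_k\|^4\Big)^{1/2}.
\end{equation}
By \eqref{absorb}, the outputs under the two hypotheses are the same function of $\xi$ and of $\xi+\sum_k\zeta_k\gamma_k$, respectively. So \eqref{tv} also bounds the distance between their conditional laws.

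\medskip\noindent{\it Step 4: averaging over the inputs.}
Fix $k$, and let $p=n\delta=\theta n^{-1/2}$ and $\chi_a(x)=\min\{1,(\delta/|x-k\delta|)^a\}$. When $a>1$, we have $n\E\chi_a(X_1)\le Cp$. This applies to $a=4$ and, because $\alpha>1/4$, to $a=4\alpha$. Furthermore,
\[
Q_2^{-4}Q_3^{-4\alpha}=\begin{cases}
\Gamma^{-4-4\alpha}&\text{when } D_2\ge\Lambda,\\
\chi_4(z_2)\,\Gamma^{-4\alpha}&\text{when } D_2<\Lambda\le D_3,\\
\chi_4(z_2)\,\chi_{4\alpha}(z_3)&\text{when } D_3<\Lambda.
\end{cases}
\]
In each case, we sum over all choices of distinct inputs for those of $z_1,z_2,z_3$ that are involved. With \eqref{gamma}, this gives
\[
\E\big(\|\gamma_k\|^4\mathbf 1_{\mathcal G}\big)\le C\big(p\,\Gamma^{-4-4\alpha}+p^2\Gamma^{-4\alpha}+p^3\big).
\]
There are at most $1/\delta=n/p$ values of $k$, and $\Gamma^{-4\alpha}\le n^{-1/2}$. Hence
\[
\E\Big(\mathbf 1_{\mathcal G}\sum_k\|\gamma_k\|^4\Big)\le C\big(n^{1/2-1/(2\alpha)}+\theta+\theta^2\big),
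\]
where the first term tends to zero since $\alpha<1$. The two laws of the data are thus at distance at most $C\theta^2+C(\theta+o(1))^{1/2}$. We fix $\theta$ so small that this is below $1/4$ for large $n$.

\medskip\noindent{\it Step 5: separation.}
For each $x$, the variable $W_\xi'(x)$ is a sum of independent symmetric unimodal variables. By Wintner's theorem, such a sum is symmetric and unimodal (Dharmadhikari and Joag-Dev, 1988, Chapter 1). The distribution function of $|W_\xi'(x)|$ is therefore concave on $[0,\infty)$, and so
\[
\Pp\big(|W_\xi'(x)|\le t\big)\ge\frac{t}{C_1\Lambda^\alpha}\quad\text{for } 0\le t\le C_1\Lambda^\alpha.
\]
The variable $Z'(x)$ is symmetric and independent of $W_\xi'(x)$. From the identity $(|a+b|+|a-b|)/2-|a|=(|b|-|a|)_+$ we get
\[
\E|W_\xi'(x)+Z'(x)|-\E|W_\xi'(x)|=\E\big(|Z'(x)|-|W_\xi'(x)|\big)_+\ge\frac{\E Z'(x)^2}{2C_1\Lambda^\alpha}.
\]
Since $\int\E Z'(x)^2\dd x\asymp\delta^{2\alpha}$, it follows that
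\[
\Delta\ge c\,\delta^{2\alpha}\Lambda^{-\alpha}=c\,\delta^\alpha\Gamma^{-\alpha}\asymp n^{-3\alpha/2-1/8}=n^{-(12s-11)/8}.
\]
Slopes at points more than $3\Lambda$ apart are independent. The variances of $V(w^{(0)})$ and $V(w^{(1)})$ are thus at most $C\Lambda^{1+2\alpha}\le Cn^{-1-2\alpha}$, which is $o(\Delta^2)$ because $\alpha<3/4$. Lemma~\ref{fuzzy} completes the proof of Theorem~\ref{Thm-1}. \hfill$\square$

\subsection{Proof of Theorem~\ref{Thm-2}}

(a) Let $\delta=1/(8n)$, and let $w=c_0\delta^s\sum_k\beta(\cdot/\delta-k)$ consist of $4n$ bumps, whose common height we denote by $\varkappa\asymp n^{-s}$. Take $h=h_0+w$. Since $V(w)\ge8n\varkappa$ and $V(w)\to0$, equation \eqref{Ipert} gives $1-\I(h)\ge3n\varkappa/v_0$.

On the other hand, $1-\I_n$ is the sum of the downward steps between consecutive outputs divided by the sum of all steps. Each downward step is at most $\varkappa$, and the sum of all steps is at least $v_0/2$ with probability tending to one. On that event, $1-\I_n\le2n\varkappa/v_0$, and the error is at least $n\varkappa/v_0\asymp n^{1-s}$.

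(b) Run the experiment on $h_0$. At least $n$ of the $2n$ cells of length $\delta=1/(4n)$ receive no input. Placing bumps $c_0\delta^s\beta(\cdot/\delta-k)$ in these cells leaves the data unchanged and alters the index by at least $cn^{1-s}$.

For the upper bound, let $q$ be a continuous piecewise polynomial interpolant of degree $d$, based on about $n/2$ equidistant inputs that include $0$ and $1$. By \eqref{rolle}, $|h'-q'|\le Cn^{1-s}$. Estimate $V(h)$ by $V(q)$ and use \eqref{ratio}.

(c) The lower bound is Part 1 of Section~\ref{lower}. For the upper bound, take $q$ as in (b), and draw $m=\lfloor n/5\rfloor$ iid uniform points $U_i$. At each of them, use two inputs to form a difference quotient $y_i$, with a step so small that $|y_i-h'(U_i)|\le n^{-s}$. The estimator $V(q)+m^{-1}\sum_i(|y_i|-|q'(U_i)|)$ of $V(h)$ has bias at most $n^{-s}$ and variance at most $Cn^{1-2s}$. Now apply \eqref{ratio}. \hfill$\square$

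\subsection{Proof of Theorem~\ref{Thm-3}}

Let $Z_b=|h(x_b)-h(x_{b-1})|$ and $t_b=L\ell_b^sA\sqrt n$. In the definition of $\widehat V$, replace $\widehat V_b$ by the nearest point $\widetilde V_b$ of the interval
\[
[Z_b-t_b,\ Z_b+2L\ell_b+t_b].
\]
Let $\Omega$ be the event that all blocks and both end intervals are shorter than $\eta/3$. It is determined by $\mathbf x$, and the moment bounds of Section~\ref{upper} give $\Pp(\Omega^c)\le C/n$. Since the loss never exceeds $1$, we may work on $\Omega$.

On $\Omega$, the intervals $[0,x_1]$ and $[x_{B-1},1]$ contain no break, and every block contains at most one. In a block with a jump of absolute size $z\ge0$, we have $V_b\le z+L\ell_b$ and $Z_b\ge z-L\ell_b$. So $Z_b\le V_b\le Z_b+2L\ell_b$ in every block, and the above interval contains $[V_b-t_b,V_b+t_b]$.

In a block without a break, it follows that
\[
|\widetilde V_b-V_b|\le|\widehat V_b-V_b|\quad\text{and}\quad|\widetilde V_b-\widehat V_b|\le(\widehat V_b-V_b)^2/t_b .
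\]
By \eqref{cond}, the conditional mean of the last expression is at most $C\ell_b^sA/\sqrt n=C\ell_b^sn^{-\kappa}$. Hence \eqref{cond} remains true for $\widetilde V_b$, and \eqref{sum} holds for the sum over these blocks.

In each of the at most $1/\eta$ other blocks, $|\widetilde V_b-V_b|\le2L\ell_b+2t_b$. The block containing a fixed point $\tau$ can be longer than $t$ only if $(\tau-t/2,\tau)$ or $(\tau,\tau+t/2)$ lies in $[0,1]$ and contains at most $d+2$ inputs. This has probability at most $Ce^{-cnt}$. The expected error from such a block is therefore at most $C(n^{-1}+n^{1/2-s}A)=C(n^{-1}+n^{-\rho(s)})$. Together with \eqref{ratio}, this proves the upper bound.

The lower bound $cn^{-\rho(s)}$ holds because $\mathcal H\subset\mathcal H^*$. For the bound $c/n$, let $w_\tau(x)=(L/2)x\mathbf 1\{x\le\tau\}$. Then $h_0+w_\tau\in\mathcal H^*$ for $\tau\in[1/4,1/2)$, and \eqref{Ipert} holds with $V(w_\tau)=L\tau$. The values $\tau=1/4$ and $\tau=1/4+1/(4Mn)$ give indices that differ by at least $c/n$, yet they produce identical data with probability at least $3/4$. \hfill$\square$

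\subsection{Proof of Theorem~\ref{Thm-4}}

Apply the estimator to the contaminated outputs, with a depth $J$ to be chosen. The functions $\phi_j$ have a common Lipschitz constant. By \eqref{simple}, the errors change $\widehat V_b$ by at most $C$ times the sum of $|\varepsilon_i|$ over the five inputs of the block, multiplied by one plus the sum of all the weights in \eqref{T}.

The measures $\mu_j$ and $\nu_j$ have total mass at most $2^j+1$, so the sum of the weights has mean at most $C2^J$. By \eqref{errors}, $\sum_b\widehat V_b$ changes by at most $C\sigma n2^J$ on average. The end terms and $\widehat N$ change by at most
\[
C\sigma\,\E\big(1+x_0/\ell_1+(1-x_B)/\ell_B\big)\le C\sigma
\]
on average. Here we used the Cauchy--Schwarz inequality and the bound $\E\ell_b^{-2}\le Cn^2$, valid because a block consists of four spacings. By \eqref{final} and \eqref{ratio}, the risk is at most
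\[
C\big(n^{-\rho(s)}+(n2^J)^{1-s}+\sigma n2^J\big).
\]
If $\sigma\le n^{-s}$, choose $J$ so that $n2^J\asymp\min\{n^2,\sigma^{-1/s}\}$, and recall that $\rho(s)\le2(s-1)$. If $\sigma>n^{-s}$, use only the first $\lfloor\sigma^{-1/s}\rfloor$ observations and take $J=0$; when $\sigma$ is bounded away from zero, the claim is trivial. In each case the risk is at most $C(n^{-\rho(s)}+\sigma^{1-1/s})$.

The lower bound $cn^{-\rho(s)}$ follows from Theorem~\ref{Thm-1}. For $\sigma>0$, let $\delta=\sigma^{1/s}/2$ and $w=c_0\delta^s\sum_k\beta(\cdot/\delta-k)$, with $c_0$ so small that $|w|\le\sigma$. The function $h_0$ with the errors $\varepsilon_i=w(X_i)$ produces the same data as $h_0+w$ without errors. By \eqref{Ipert}, the two indices differ by at least $c\delta^{s-1}\asymp\sigma^{1-1/s}$. \hfill$\square$

\section{A summary and concluding notes}
\label{conclude}

We have determined, up to constant factors and for every smoothness $s>1$, the accuracy with which the index of increase and the total variation of a transfer function can be recovered from iid inputs and exact outputs. The rate has three regimes and no logarithmic factors, even at the two transition points. It is attained by a sum of local statistics of consecutive order statistics and their concomitants, five at a time when $s\le2$. Neither the empirical index nor any deterministic experiment attains it.

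The results have limits. The estimator requires $s$, $L$ and $v$, and we have not addressed their data-driven choice or optimized the constants. By Theorem~\ref{Thm-4}, the advantage over the deterministic rate requires precise outputs, namely $\sigma=o(n^{-s})$. The lower bound in that theorem uses systematic errors. Independent centered errors of fixed variance can be averaged out, as in Chen et al.\ (2018), and we make no optimality claim for that model.

\section*{References}

\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Aronow, P.M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bakhvalov, N.S. (1959). On the approximate calculation of multiple integrals. \emph{Vestnik Moskovskogo Universiteta}, 4, 3--18. English translation: \emph{Journal of Complexity}, 31 (2015), 502--516.

Blanchet, J., Chen, H., Lu, Y. and Ying, L. (2023). When can regression-adjusted control variates help? Rare events, Sobolev embedding and minimax optimality. arXiv:2305.16527.

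Chen, L., Davydov, Y., Gribkova, N. and Zitikis, R. (2018). Estimating the index of increase via balancing deterministic and random data. \emph{Mathematical Methods of Statistics}, 27, 83--102.

David, H.A. and Nagaraja, H.N. (2003). \emph{Order Statistics}, 3rd ed. Wiley, Hoboken.

Davydov, Y. and Zitikis, R. (2017). Quantifying non-monotonicity of functions and the lack of positivity in signed measures. \emph{Modern Stochastics: Theory and Applications}, 4, 219--231.

de Boor, C. (2001). \emph{A Practical Guide to Splines}, revised ed. Springer, New York.

Dharmadhikari, S. and Joag-Dev, K. (1988). \emph{Unimodality, Convexity, and Applications}. Academic Press, Boston.

Giles, M.B. (2008). Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56, 607--617.

Gribkova, N. and Zitikis, R. (2018). Assessing transfer functions in control systems. arXiv:1805.10633.

Han, Y., Jiao, J. and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. \emph{Probability Theory and Related Fields}, 177, 1243--1294.

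Heinrich, S. (1998). Monte Carlo complexity of global solution of integral equations. \emph{Journal of Complexity}, 14, 151--175.

Heinrich, S. (2018). On the complexity of computing the $L_q$ norm. \emph{Journal of Complexity}, 49, 1--26.

Ingster, Yu.I. and Suslina, I.A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, New York.

Krieg, D., Novak, E. and Sonnleitner, M. (2022). Recovery of Sobolev functions restricted to iid sampling. \emph{Mathematics of Computation}, 91, 2715--2738.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113, 221--253.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. \emph{Annals of Statistics}, 48, 3589--3618.

Tsybakov, A.B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer, New York.

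\endgroup

\end{document}
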